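# Reference-Based Polynomial Programming: Paying for Divergence Instead of Horizon in Fixed-Rank POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper proposes Reference-Based Polynomial Programming (RBPP), a deterministic solver for explicitly given finite POMDPs whose objective is penalised by the KL divergence from a finite-state reference policy. Let $k$ be the largest rank of an action-observation matrix, which is at most the number of states. Let $L\ge1$ be the range of the total return in units of the penalty. RBPP runs in time $(LN)^{O(k)}$, where $N$ is the input length with *both the discount factor and the accuracy written in binary*. No mixing, observability or filter stability is assumed. The same bound holds for undiscounted goal reaching, which is undecidable in general without the penalty.

For ordinary POMDPs of fixed rank, RBPP competes to within $\varepsilon$ with every policy at divergence at most $D$ from the reference. Its time is polynomial in the model size, $D$, $1/\varepsilon$ and the *logarithm* of the horizon. The underlying result is that the penalised value is analytic in the belief, with a radius of convergence independent of the horizon. Under the Exponential Time Hypothesis, the exponent of $L$ must be linear in $k$.

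## 1 Introduction

An agent that cannot see its own state must weigh acting against gathering information, often over very many steps. The Partially Observable Markov Decision Process (POMDP) is the standard model of this problem. Without discounting, its value cannot be approximated by any algorithm [Madani et al., 2003]. With discounting, the usual guarantees come from covering the belief space by finitely many points.

The difficulty is that each step can add a covering error. Accuracy $\varepsilon$ over an effective horizon $H$ then calls for a cover at scale about $\varepsilon/H$. Even with a handful of states, the cost is exponential in the number of digits of $\varepsilon$ and of the discount factor.

Reference-Based POMDPs (RBPOMDPs) [Kim et al., 2023] approach long horizons by charging the agent for departing from a reference policy. Kim and Kurniawati [2025] iterate this construction and show that *sampling* errors average out. Their bound retains a *covering* error proportional to the horizon, which does not shrink when the reference is good. This leaves open whether a good reference can remove the need for a fine cover.

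We show that it can, for explicit models and finite-state references. Our contributions are as follows.

- The RBPOMDP value is analytic within relative distance $1/(30L)$ of every belief, whatever the horizon (Theorem 1). A coarse cover carrying polynomials of logarithmic degree therefore represents it to exponential accuracy.
- The polynomials can be found by convex programming. This solves discounted and goal-reaching RBPOMDPs of rank $k$ in time $(LN)^{O(k)}$ (Theorems 2 and 3), which is polynomial for fixed $k$ and polynomially bounded $L$.
- For ordinary POMDPs, the divergence of the comparison policy replaces the horizon in the cost, up to logarithms (Corollary 1). For discounted optimal stopping of a fixed-rank hidden Markov chain, this approximates the *unrestricted* optimum in time polylogarithmic in $H$ (Corollary 2).
- The dependence $L^{O(k)}$ is optimal up to the constant in the exponent, assuming the Exponential Time Hypothesis (Proposition 1).

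## 2 Background and Related Work

### 2.1 POMDP Preliminaries

Let $\mathcal S,\mathcal A,\mathcal O$ be finite sets of states, actions and observations. The dynamics are given by nonnegative matrices $M_{a,o}$. The entry $M_{a,o}(s,s')$ is the probability that action $a$ in state $s$ leads to state $s'$ and observation $o$. In the usual factored model it equals $\mathcal T(s'\mid a,s)\mathcal Z(o\mid s',a)$.

Rewards satisfy $R(s,a)\in[0,1]$, the initial belief is $b_0$, and the discount factor is $\gamma\in(0,1)$. All data are rational. Beliefs are row vectors, and

$$P(o\mid a,b)=\|bM_{a,o}\|_1,\qquad \tau(b,a,o)=\frac{bM_{a,o}}{P(o\mid a,b)},\qquad R(b,a)=\sum_s b(s)R(s,a).$$

Observations of probability zero are omitted from sums. Policies may be randomised and may depend on the whole history. Writing $X_t$ for the state, define

$$H=\frac1{1-\gamma},\qquad J(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^tR(X_t,a_t)\in[0,1].$$

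The *rank* of the POMDP is

$$k=\max_{a,o}\operatorname{rank}M_{a,o}.$$

It is at most $|\mathcal S|$, and it can be small when $|\mathcal S|$ is large. For example, it is at most the largest number of states compatible with one observation. Fully observed problems have rank one.

### 2.2 POMDP Covering Numbers

Belief grids [Lovejoy, 1991] and covering numbers [Hsu et al., 2007] give running times of the form $(H/\varepsilon)^{O(|\mathcal S|)}$. Burago et al. [1996] give a polynomial-time approximation for short horizons when each observation is compatible with boundedly many states. For a $\delta$-cover, Theorem 2 of Kim and Kurniawati [2025] contains an error of order $\delta H$ on the scale of $J$.

Other results restrict the sensor or the dynamics. Golowich et al. [2022] plan in observable POMDPs in time quasipolynomial in the model size, $H$ and $1/\varepsilon$. Undiscounted values can be approximated in revealing POMDPs [Asadi et al., 2026] and in posterior-deterministic POMDPs [Fijalkow et al., 2026]. We instead restrict the rank and the divergence from a reference.

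### 2.3 KL-Penalisation and POMDPs

A KL penalty makes the maximisation in the Bellman equation explicit [Todorov, 2006; Azar et al., 2012]. We use the formulation over stochastic actions of Kim and Kurniawati [2025]. Sampling methods for penalised problems [Grill et al., 2019; Meunier et al., 2025] avoid dependence on the state space, but their cost is polynomial in $1/\varepsilon$.

Our analyticity proof controls a quadratic remainder by martingale variance. This idea comes from quadratic backward stochastic equations [Tevzadze, 2008], where Kramkov and Pulido [2016] obtain power series in a risk parameter. Han and Marcus [2006] prove analyticity of hidden Markov entropy rates under positivity conditions.

Searching a linear space for a Bellman supersolution is the approach of Schweitzer and Seidmann [1985] and de Farias and Van Roy [2003]. Polynomial relaxations of POMDPs are studied in [Moment-SoS, 2026]. To our knowledge, the horizon-independent radius in the belief and the resulting complexity bounds are new.

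## 3 RBPP

RBPP divides the belief space into coarse cells and represents the value by one polynomial per cell. It chooses the coefficients through a convex programme.

### 3.1 RBPOMDPs with Finite-State References

The *context* $c_t$ is the latest action-observation pair, with a special initial context $c_0$. The reference policy is a rational table $\pi_0(a\mid c)$.

This includes every reference with a finite memory that is visible to the planner and updated, possibly randomly, from actions and observations. Append the memory to both the state and the observation. Each new matrix is the Kronecker product of an old one with a matrix of rank at most one, so $k$ does not increase. A heuristic sampler driven by a finite particle filter is one example, with its memory states counted in the input size. A reference that reads the exact belief is not covered.

Define

$$K(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^t\,\mathrm{KL}\big(\pi(\cdot\mid h_t)\,\|\,\pi_0(\cdot\mid c_t)\big),\qquad \Phi(\pi)=L\,J(\pi)-K(\pi),$$

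where $h_t$ is the history and $L\ge1$ is rational. The RBPOMDP is the problem of maximising $\Phi$. With the temperature parameter $\eta$ of Kim and Kurniawati, $L=\eta H$ is $\eta$ times the range of the total return. Thus $L$ stays fixed as the horizon grows when total return and total divergence keep the same relative price.

For a bounded function $U$ of a context and a belief, put

$$Q_U(b,a)=(1-\gamma)L\,R(b,a)+\gamma\sum_oP(o\mid a,b)\,U\big((a,o),\tau(b,a,o)\big),$$

$$(\mathcal BU)(c,b)=\log\sum_a\pi_0(a\mid c)e^{Q_U(b,a)},\qquad \pi_U(a\mid c,b)=\pi_0(a\mid c)\,e^{Q_U(b,a)-\mathcal BU(c,b)}.$$

The operator $\mathcal B$ is a $\gamma$-contraction in the supremum norm. Its fixed point $W$ takes values in $[0,L]$.

Any action distribution $p$ supported within that of $\pi_0$ satisfies
$\mathcal BU=\mathbb E_pQ_U-\mathrm{KL}(p\|\pi_0)+\mathrm{KL}(p\|\pi_U)$. Summing along a trajectory gives, whenever $K(\pi)<\infty$,

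$$U(c_0,b_0)=\Phi(\pi)+\mathbb E_\pi\sum_{t\ge0}\gamma^t\Big[(U-\mathcal BU)(c_t,b_t)+\mathrm{KL}\big(\pi(\cdot\mid h_t)\,\|\,\pi_U(\cdot\mid c_t,b_t)\big)\Big].\tag{1}$$

In particular $W_0:=W(c_0,b_0)=\max_\pi\Phi(\pi)$, and $\pi^*:=\pi_W$ is optimal.

### 3.2 The Exact Value Is Analytic

For a belief $b$ and a small real vector $\zeta$, let $b^\zeta$ be the belief proportional to $b(s)(1+\zeta_s)$.

**Theorem 1.** *Let $\theta=1/(30L)$. For every context $c$ and belief $b$, the function*

$$Y(\zeta)=W(c,b^\zeta)-W(c,b)$$

*extends holomorphically to $\{\zeta\in\mathbb C^{\mathcal S}:\|\zeta\|_\infty<\theta\}$, where $|Y|\le1/10$. If $\|\zeta\|_\infty\le\delta\le\theta/2$, its Taylor polynomial of total degree $d$ has error at most*

$$\tfrac15\,(30L\delta)^{d+1}.\tag{2}$$

*Proof.* See Supplementary Material A.

The bound involves neither the horizon nor the rank. Zero and arbitrarily small probabilities are allowed.

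The radius has the right order. Suppose the agent guesses a hidden bit of prior probability $p$ under a uniform reference, and a correct guess earns reward one at every later step. Then $W=\log\frac12(e^{\gamma Lp}+e^{\gamma L(1-p)})$, which is singular at $p=\frac12+\frac{\mathrm i\pi}{2\gamma L}$.

### 3.3 Explicit Polynomial Approximate Scheme

Fix a rational accuracy $\varepsilon\in(0,1]$. Let $N$ be the binary length of the whole input, including $\pi_0,\gamma,L$ and $\varepsilon$. Set

$$\xi=\frac{\varepsilon^2}{400L^2H^3},\qquad \rho=\frac{\xi}{4|\mathcal S|HL},\qquad \delta=\frac1{60L},\qquad d=\lceil\log_2(1/\xi)\rceil .$$

For $c=(a,o)$, let $B_c$ be the set of beliefs in the row space of $M_{a,o}$. Put $B_{c_0}=\{b_0\}$. Every update with context $c$ lands in $B_c$. Gaussian elimination selects at most $k$ coordinates $y$ of $b\in B_c$ that determine all the others linearly.

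Put $g_j=\rho(1+\delta)^j$. Divide each $B_c$ into *cells* according to the indices $(j_s)_{s\in\mathcal S}$ for which

$$g_{j_s}\le b(s)+\rho<g_{j_s+1}.$$

Only $O(LN)$ grid values are needed. The cells are therefore cut out by $O(|\mathcal S|LN)$ hyperplanes in at most $k$ dimensions.

Let $U_w$ be the function given on each cell by a polynomial in $y$ of degree at most $d$, with coefficient vector $w\in\mathbb R^n$. Then $n\le(LN)^{O(k)}$.

**Lemma 1.** *There is a vector $w^*$ with $|U_{w^*}-W|\le\xi$ on every $B_c$. Moreover $\|w^*\|_\infty\le\Gamma$ for an efficiently computable $\Gamma=2^{\operatorname{poly}(N)}$.*

*Proof.* See Supplementary Material B.

### 3.4 Algorithm: RBPP

Let $E$ be a Taylor polynomial of $\exp$ with error at most $\xi$ on $[-L-2,L+2]$, of even degree $m=O(L+\log(1/\xi))$. Even-degree truncations of the exponential series are positive on $\mathbb R$. Since $E''$ is such a truncation, $E$ is convex.

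For a threshold $v$, consider the following convex constraints on $w$:

$$\|w\|_\infty\le\Gamma+1,\qquad U_w(c_0,b_0)\le v,\tag{3}$$

$$-1\le U_w(c,b)\le L+1\qquad\text{for all }c\text{ and }b\in B_c,\tag{4}$$

$$\sum_a\pi_0(a\mid c)\,E\big(Q_{U_w}(b,a)-U_w(c,b)\big)\le1+7\xi\qquad\text{for all }c\text{ and }b\in B_c.\tag{5}$$

**Algorithm 1 (RBPP).**

1. Construct the cells.
2. Bisect on $v\in[-1,L+1]$ down to width $\xi$. At each threshold, run the ellipsoid method on (3)–(5). Find violated constraints by solving polynomial inequalities in $y$.
3. Take the vector $w$ found at the smallest successful threshold. Return $U_w(c_0,b_0)$ and the belief-feedback policy $\hat\pi=\pi_{U_w}$.

**Theorem 2.** *For every finite discounted RBPOMDP of rank $k$ with a finite-state reference, RBPP uses $(LN)^{O(k)}$ bit operations and guarantees*

$$|U_w(c_0,b_0)-W_0|\le\varepsilon,\qquad \Phi(\hat\pi)\ge W_0-\varepsilon .$$

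*Proof.* See Supplementary Material C.

Because an exponentially long horizon is affordable, the discount can be removed. Let $\mathcal G$ be a set of absorbing goal states, which need not be observable. Let $J_\infty(\pi)$ be the probability of reaching $\mathcal G$. Let $K_\infty(\pi)$ be the KL divergence between the laws of the infinite trajectory under $\pi$ and $\pi_0$. By the chain rule, this is the undiscounted sum of the expected one-step divergences. Put

$$W_\infty=\sup_\pi\,[\,L\,J_\infty(\pi)-K_\infty(\pi)\,].$$

**Theorem 3.** *For every finite goal-reaching problem of rank $k$ with a finite-state reference, one can compute $W_\infty$ to within $\varepsilon$, together with an $\varepsilon$-optimal policy, in time $(LN)^{O(k)}$.*

*Proof.* See Supplementary Material D.

## 4 Consequences and Limits

### 4.1 Problem Scenarios

**Ordinary POMDPs with a reference.** The penalty can be used purely as a computational device.

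**Corollary 1.** *Given a discounted POMDP of rank $k$, a finite-state reference and $D\ge0$, one can compute in time $\big(N(D+1)/\varepsilon\big)^{O(k)}$ a policy satisfying*

$$J(\hat\pi)\ge\sup_{\pi:K(\pi)\le D}J(\pi)-\varepsilon .$$

*The same holds for goal reaching, with $J_\infty$ and $K_\infty$.*

*Proof.* Apply Theorem 2 or 3 with $L=\lceil(D+1)/\varepsilon\rceil$ and accuracy one. Divergence is nonnegative, so $LJ(\hat\pi)\ge LJ(\pi)-D-1$. ∎

Under the uniform reference, every policy has $K\le H\log|\mathcal A|$. Corollary 1 then recovers the classical dependence $(H/\varepsilon)^{O(k)}$, and a better reference lowers the cost. If $D$ is unknown, doubling $L$ gives an anytime method.

**Rare interventions and optimal stopping.** Let $\bar a(c)$ be a deterministic finite-state rule. A policy *overrides* it whenever $a_t\ne\bar a(c_t)$. Overrides may depend on the entire history. In a *stopping problem*, one action continues the process and every other action leads to absorbing states in which actions have no effect.

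**Corollary 2.** *In a discounted POMDP of rank $k$, one can compete to within $\varepsilon$ with every policy making at most $r$ overrides in expectation, in time $\big(N(r+1)/\varepsilon\big)^{O(k)}$. For a discounted stopping problem, a policy with $J(\hat\pi)\ge\sup_\pi J(\pi)-\varepsilon$ can be computed in time $(N/\varepsilon)^{O(k)}$.*

*Proof.* Let $\pi_0$ act uniformly with probability $1/(2H)$ and follow $\bar a$ otherwise. The one-step divergence is at most $\mathbb E[-\log\pi_0(a_t\mid c_t)]$. The integrand is at most $1/H$ without an override and at most $\log(2H|\mathcal A|)$ with one. Hence $K\le1+r\log(2H|\mathcal A|)$, and Corollary 1 applies. For stopping, let $\bar a$ always continue and take $r=1$. ∎

### 4.2 Lower Bounds

**Proposition 1.** *At rank four, approximating the unpenalised goal probability to an accuracy given in binary is NP-hard. Under the Exponential Time Hypothesis, there is also a constant $c>0$ such that, for each fixed $k\ge4$, no algorithm approximates $W_\infty$ to within $1/2$ on all instances of rank at most $k$ in time $L^{ck}\operatorname{poly}(N)$.*

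*Proof.* See Supplementary Material E.

RBPP evaluates its policy at the true belief. A controller that remembers only a cover point has finitely many memory states, and no small controller of that kind can match Corollary 2. This is a version of the memory bound of Hellman and Cover [1970].

**Proposition 2.** *For every sufficiently large square $H$, there is a four-state stopping problem with optimal value at least $0.9$ in which every stationary randomised controller with at most $\sqrt H/200$ memory states has value at most $0.6$.*

*Proof.* See Supplementary Material E.

## 5 Summary

With a finite-state reference, the KL-penalised value is analytic at a scale set by the penalty, independently of the horizon. At fixed rank and polynomially bounded $L$, this makes explicit RBPOMDPs solvable in polynomial time, including undiscounted goal reaching. For ordinary POMDPs, the cost depends polynomially on the divergence from the reference and only polylogarithmically on the horizon.

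RBPP is an offline complexity result and has not been tested as a practical solver. We have not shown that the unrestricted optimum of every fixed-rank POMDP can be approximated in time polylogarithmic in $H$, since an optimal policy may have divergence of order $H$. That question and references that read the exact belief are left for future work.

## Supplementary Material

### A. Proof of Theorem 1

For a complex random variable, write $\operatorname{Var}Z=\mathbb E|Z-\mathbb EZ|^2$.

**Step 1: a finite game.** Fix a depth $T$ and start from context $c$ with $X_0\sim b$. Action $a$ in state $s$ produces one of the following outcomes:

- with probability $(1-\gamma)R(s,a)$, the game ends with payoff $L$;
- with probability $(1-\gamma)(1-R(s,a))$, it ends with payoff $0$;
- otherwise the POMDP makes its usual transition and emits an observation.

A game still running after $T$ steps pays $0$. Histories record actions and outcomes. We keep only those of positive probability under $b$ and $\pi_0$, and write $h'$ for the random successor of $(h,a)$.

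Let $V$ be the payoff at terminal histories. At other histories define

$$Q(h,a)=\mathbb E[V(h')\mid h,a],\qquad V(h)=\log\sum_a\pi_0(a\mid h)e^{Q(h,a)},$$

and $\pi(a\mid h)=\pi_0(a\mid h)e^{Q(h,a)-V(h)}$. Then $0\le V\le L$ and $V(\varnothing)=(\mathcal B^T0)(c,b)$. All expectations below use the real prior $b$ and this policy $\pi$.

**Step 2: changing the prior.** For complex $\zeta$ with $\|\zeta\|_\infty<\theta$, put

$$\Lambda(h)=\mathbb E[1+\zeta_{X_0}\mid h].$$

This is affine in $\zeta$. It satisfies $|\Lambda-1|\le\theta\le1/30$ and $\mathbb E[\Lambda(h')\mid h,a]=\Lambda(h)$. For real $\zeta$, Bayes' rule shows that replacing $b$ by $b^\zeta$ multiplies the conditional probability of $h'$ by $\Lambda(h')/\Lambda(h)$. The reference is unchanged, because it depends only on the history.

Define

$$C(h,a)=\mathbb E\big[(\Lambda(h')-\Lambda(h))(V(h')-Q(h,a))\mid h,a\big].$$

Let $G(h)$ be the expected sum of $|C|$ over the remaining steps from $h$. We claim that

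$$G(h)\le\theta L=1/30.\tag{6}$$

The martingale $\Lambda-1$ is bounded by $\theta$. So the expected sum of $\operatorname{Var}(\Lambda(h')\mid h,a)$ over the remaining steps is at most $\theta^2$.

Also $\sum_a\pi(a\mid h)Q(h,a)=V(h)+\mathrm{KL}(\pi\|\pi_0)\ge V(h)\ge0$. Jensen's inequality gives

$$\mathbb E[V(h')^2\mid h]\ge V(h)^2+\sum_a\pi(a\mid h)\operatorname{Var}(V(h')\mid h,a).$$

By telescoping, the expected sum of these variances is at most $L^2$. Cauchy–Schwarz now proves (6).

**Step 3: the complex recursion.** Set $F=0$ at terminal histories. At other histories define

$$u_a=C(h,a)+\mathbb E[F(h')\mid h,a],\qquad \bar u=\sum_a\pi(a\mid h)u_a,$$

$$F(h)=\bar u+\Lambda(h)\operatorname{Log}\sum_a\pi(a\mid h)\exp\frac{u_a-\bar u}{\Lambda(h)},\tag{7}$$

using the principal logarithm.

For real $\zeta$, the value at $h$ under the prior $b^\zeta$ is $V(h)+F(h)/\Lambda(h)$. Indeed, suppose this holds at the successors of $h$. The new action value is then

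$$\frac{\mathbb E[\Lambda(h')V(h')+F(h')\mid h,a]}{\Lambda(h)}=Q(h,a)+\frac{u_a}{\Lambda(h)},$$

and its log-sum-exp backup gives (7).

**Step 4: a bound independent of depth.** Let $\varphi(z)=|z|+2|z|^2$. This function is convex and is $2$-Lipschitz on $|z|\le1/4$. It also satisfies

$$\mathbb E\varphi(Z)\ge\varphi(\mathbb EZ)+2\operatorname{Var}Z.\tag{8}$$

We prove by backward induction that $F(h)$ is well defined and holomorphic on the polydisc, and that

$$\varphi(F(h))\le2G(h).\tag{9}$$

This is immediate at terminal histories. Suppose it holds at the successors of $h$. By (6), $|F(h')|\le1/15$.

We also have $|C(h,a)|\le\theta L=1/30$ for each action, since the two conditional standard deviations are at most $\theta$ and $L$. Hence $|u_a|\le1/10$. Convexity and the Lipschitz bound give

$$\varphi(u_a)\le2|C(h,a)|+\mathbb E[\varphi(F(h'))\mid h,a]\le2|C(h,a)|+2\,\mathbb E[G(h')\mid h,a].\tag{10}$$

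Put $x_a=(u_a-\bar u)/\Lambda(h)$. Under $\pi(\cdot\mid h)$ it has mean zero, and $|x_a|\le1/4$. On this disc $|e^x-1-x|\le0.65|x|^2$. Therefore

$$|\mathbb Ee^x-1|\le0.65\,\mathbb E|x|^2<0.05.$$

The logarithm in (7) is thus holomorphic, with modulus at most $0.7\,\mathbb E|x|^2$. As $|\Lambda|\ge29/30$,

$$|F(h)-\bar u|\le\operatorname{Var}u\le1/100.$$

Both $F(h)$ and $\bar u$ lie in the disc of radius $1/4$. Combining this with (8) and (10),

$$\varphi(F(h))\le\varphi(\bar u)+2\operatorname{Var}u\le\sum_a\pi(a\mid h)\varphi(u_a)\le2G(h).$$

This proves (9).

**Step 5: the limit.** The holomorphic functions $Y_T=F(\varnothing)/\Lambda(\varnothing)$ are bounded by $2/29<1/10$. At real $\zeta$ they converge to $W(c,b^\zeta)-W(c,b)$ as $T\to\infty$. Montel's theorem gives a locally uniformly convergent subsequence, whose limit is the required extension.

Apply Cauchy's estimate to $z\mapsto Y(z\zeta)$. For $\|\zeta\|_\infty\le\delta$, the homogeneous term of degree $j$ has modulus at most $(\delta/\theta)^j/10$. Summing over $j>d$ proves (2). ∎

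### B. Proof of Lemma 1

We first show that

$$|W(c,b)-W(c,b')|\le HL\,\|b-b'\|_1.\tag{11}$$

Take the optimal policy from $(c,b)$ as a function of the history. Let it equal $\pi_0$ on histories impossible under $b$. Its ratio to $\pi_0$ is at most $e^L$, so each step costs at most $L$ in divergence. Its objective from any initial state therefore lies in $[-HL,L]$. That objective is linear in the prior, so $W(c,b')\ge W(c,b)-HL\|b-b'\|_1$. Symmetry gives (11).

Fix a cell with indices $(j_s)$, and let $\bar b$ be the belief proportional to $(g_{j_s})_s$. For $b$ in the cell, put

$$\zeta_s=\frac{b(s)+\rho}{g_{j_s}}-1\in[0,\delta).$$

Then $\bar b^{\,\zeta}=(b+\rho\mathbf 1)/(1+|\mathcal S|\rho)$, which is within $2|\mathcal S|\rho$ of $b$ in the $1$-norm. By (11), the two values differ by at most $\xi/2$. By (2), the degree-$d$ Taylor polynomial at $\bar b$ adds an error of at most $\xi/2$. Each $\zeta_s$ is affine in $y$, so this is a polynomial of the required form.

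It remains to bound its coefficients. Let $A=2^{\operatorname{poly}(N)}$ bound the sum of absolute coefficients of each linear form $y\mapsto b(s)$. The corresponding sum for $\zeta_s$ is at most $(A+2)/\rho$. By Cauchy's estimate, a Taylor coefficient of degree $j\ge1$ is at most $\theta^{-j}$ in modulus. We may therefore take

$$\Gamma=L+\left(\frac{(|\mathcal S|+1)(A+2)}{\theta\rho}\right)^d.\qquad∎$$

### C. Proof of Theorem 2

We use two standard results.

**Real algebraic sampling** [Basu et al., 2006, Ch. 13]. Given $p$ rational polynomials of degree at most $q$ in $k$ variables, one can compute an algebraic point in every realisable sign condition. The time is $(pq)^{O(k)}$ times a polynomial in the coefficient length. The points have algebraic degree and bit length within the same bound, and can be approximated in time polynomial in these quantities and the precision.

**The ellipsoid method** [Grötschel et al., 1988, Ch. 3]. Let a cube of side $r$ lie in $[-R,R]^n$. Suppose an oracle either accepts a rational query or returns a rational vector separating it from the cube. The central-cut method reaches an accepted query within $\operatorname{poly}(n,\log(R/r))$ calls, using queries of polynomial bit length.

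**Step 1: a feasible cube.** Let $\mathcal W=\{w:\|w-w^*\|_\infty\le\xi/n\}$. Monomials in $y$ take values in $[0,1]$, so every $w\in\mathcal W$ has $|U_w-W|\le2\xi$. Since $\mathcal BW=W$, it follows that $\mathcal BU_w-U_w\le4\xi$.

The left side of (5) is then at most $e^{4\xi}+\xi\le1+6\xi$. Thus all of $\mathcal W$ satisfies (4) and (5) with slack at least $\xi$. It satisfies (3) whenever $v\ge W_0+2\xi$.

**Step 2: separation.** Constraint (3) is explicit. For the others, fix a rational $w$ and a context $c$.

The cell of $b$, the vanishing of each $P(o\mid a,b)$, and the cell of each $\tau(b,a,o)$ are determined by signs of $\operatorname{poly}(L,N)$ affine functions of $y$. For the successor cells these functions are

$$(bM_{a,o})(s)-(g_j-\rho)P(o\mid a,b).$$

There are $(LN)^{O(k)}$ realisable sign patterns. On each one, $U_w$ is a polynomial and the left side of (5) is a rational function. Multiply the latter by the positive denominator

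$$\prod_{a,o:\,P(o\mid a,b)>0}P(o\mid a,b)^{dm}.$$

The result is a polynomial inequality of degree $\operatorname{poly}(L,N)$ in at most $k$ variables. Real algebraic sampling either verifies all the constraints or finds a belief at which one fails.

Write the failed constraint as $f(w)>0$, where $f$ is a convex polynomial in $w$ and $f\le-\xi$ on $\mathcal W$. Then

$$\langle\nabla f(w),w'-w\rangle<-\xi\qquad(w'\in\mathcal W).$$

Both $w$ and $w'$ have supremum norm at most $\Gamma+1$. Any rational approximation of the gradient to within $\xi/(2\Gamma+2)$ in the $1$-norm therefore still separates. The gradient is a rational function of the algebraic sample point, so this approximation is computable within the same time bound.

**Step 3: running time.** Stop each ellipsoid run at its stated step bound. It succeeds whenever $v\ge W_0+2\xi$, in particular at $v=L+1$. Bisection therefore returns, in total time $(LN)^{O(k)}$, a function $U=U_w$ with

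$$U(c_0,b_0)\le W_0+3\xi,\qquad -1\le U\le L+1,\qquad \mathcal BU\le U+8\xi.\tag{12}$$

For the last inequality, (4) gives $|Q_U-U|\le L+2$. So (5) implies $e^{\mathcal BU-U}\le1+8\xi$.

**Step 4: the value.** Apply (1) to $U$ and $\pi^*$. With (12), this gives $U(c_0,b_0)\ge W_0-8H\xi$, which proves the value guarantee. It also gives

$$\mathbb E_{\pi^*}\sum_t\gamma^t\,\mathrm{KL}(\pi^*\|\hat\pi)\le11H\xi.\tag{13}$$

**Step 5: the policy.** Let $\nu_\pi$ be the law of $(h_t,a_t)$ when $t$ is drawn independently with probability $(1-\gamma)\gamma^t$. By the chain rule, the left side of (13) equals $\mathrm{KL}(\nu_{\pi^*}\|\nu_{\hat\pi})$. Pinsker's inequality bounds the total variation distance by $\sqrt{5.5H\xi}$.

The function $\ell=\log(\hat\pi/\pi^*)$ satisfies $|\ell|\le2L+2\le4L$ and $\mathbb E_{\nu_{\pi^*}}\ell\le0$. Applying (1) to $W$ and $\hat\pi$,

$$W_0-\Phi(\hat\pi)=H\,\mathbb E_{\nu_{\hat\pi}}\ell\le8HL\sqrt{5.5H\xi}\le\varepsilon.\qquad∎$$

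### D. Proof of Theorem 3

Take $R(s,a)=\mathbf 1\{s\in\mathcal G\}$ and let $T$ be the hitting time of $\mathcal G$. Then $J(\pi)=\mathbb E_\pi\gamma^T$. We compare the discounted optimum $W_0$ with $W_\infty$.

**From discounted to undiscounted.** Follow a policy $\pi$, but after each step hand control permanently to $\pi_0$ with probability $1-\gamma$. The resulting policy reaches the goal with probability at least $J(\pi)$. By convexity of KL divergence and the chain rule, its total divergence is at most $K(\pi)$. Its undiscounted objective is therefore at least $\Phi(\pi)$. In particular $W_0\le W_\infty$.

**From undiscounted to discounted.** Under $\pi_0$, the pair $(X_t,c_t)$ is a Markov chain with at most $q=|\mathcal S|(|\mathcal A||\mathcal O|+1)$ states. Its positive transition probabilities are at least some $p=2^{-O(N)}$. From any state that can reach the goal, it does so within $q$ steps with probability at least $p^q$. Hence the event $\mathcal E_j=\{jq<T<\infty\}$ satisfies

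$$\mathbb P_{\pi_0}(\mathcal E_j)\le e^{-jp^q}.$$

The reference has nonnegative objective, so it suffices to consider policies with $K_\infty(\pi)\le L$. Data processing for the indicator of $\mathcal E_j$ gives

$$K_\infty(\pi)\ge jp^q\,\mathbb P_\pi(\mathcal E_j)-\log2 .$$

Choose

$$j=\left\lceil\frac{4L(L+1)}{\varepsilon p^q}\right\rceil,\qquad H=\frac{4Ljq}{\varepsilon}.$$

Then

$$L\big(J_\infty(\pi)-J(\pi)\big)\le L\,\mathbb P_\pi(\mathcal E_j)+\frac{Ljq}{H}\le\frac\varepsilon2 .$$

Also $K\le K_\infty$, so $W_0\ge W_\infty-\varepsilon/2$.

The chosen discount has bit length $\operatorname{poly}(N)$. Apply Theorem 2 with accuracy $\varepsilon/2$, and convert its policy as above. ∎

### E. Proofs of the Lower Bounds

**Proof of Proposition 1.** We reduce from positive 1-in-3-SAT with $n$ variables and $m$ clauses. This problem is NP-complete [Schaefer, 1978]. Its reduction from 3-SAT has linear size. Under the Exponential Time Hypothesis, it therefore has no $2^{c_0m}\operatorname{poly}(n,m)$ algorithm for some $c_0>0$ [Impagliazzo et al., 2001].

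Split the clauses into $r=\lfloor k/4\rfloor$ groups of size at most $\lceil m/r\rceil$. Encode the clause equations of each group as base-four digits. With $B=4^{\lceil m/r\rceil}$, the instance becomes

$$\sum_{i=1}^nx_iv_{ij}=t_j\quad(j=1,\dots,r),\qquad x\in\{0,1\}^n,$$

for integers $0\le v_{ij},t_j\le B$.

The POMDP shows the agent only a clock. It hides a uniformly chosen group $j$ and two bits. At step $i$ the agent chooses $x_i$. Independently, each bit is redrawn with probability $1/i$ from the Bernoulli distribution of mean $x_iv_{ij}/B$.

Given $x$ and $j$, the final bits $y,y'$ are independent with mean $p_j=\sum_ix_iv_{ij}/(nB)$. Put $q_j=t_j/(nB)$. The process then enters the goal with probability

$$\tfrac12\big(1-(y-q_j)(y'-q_j)\big),$$

and otherwise enters a dead state. Each observation is compatible with at most $4r$ states, so the rank is at most $k$.

The goal probability of an assignment is

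$$\frac12-\frac1{2r}\sum_j(p_j-q_j)^2 .$$

Its maximum is $1/2$ for a satisfiable instance and at most $1/2-1/(2rn^2B^2)$ otherwise. Taking $r=1$ proves the first claim.

For the second, use the uniform reference and $L=2rn^2B^2(n+2)$. Playing an assignment and then following the reference costs $n\log2$ in divergence. So $W_\infty\ge L/2-n$ in the satisfiable case, and $W_\infty\le L/2-n-2$ otherwise. Since $k\le8r$, we have $L^{ck}\le2^{32cm}\operatorname{poly}(n)$ for fixed $k$. Take $c=c_0/32$. ∎

**Proof of Proposition 2.** A uniform hidden bit stays fixed. Each continuation step reports it correctly with probability $(1+\kappa)/2$, where $\kappa=12/\sqrt H$. Stopping means guessing the bit. A correct guess leads to an absorbing state of reward one, and all other rewards are zero.

By Hoeffding's inequality, the majority of $\lceil H/20\rceil$ reports is wrong with probability at most $e^{-3.6}$. Including the discount, this policy has value at least $0.9$ for large $H$.

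Now take a controller with $n\le\sqrt H/200$ memory states. Under each value of the bit, its memory is a Markov chain. Corresponding transition probabilities differ by a factor of at most $\lambda=(1+\kappa)/(1-\kappa)$. Treat the two guesses, and all states that cannot reach a guess, as absorbing.

By the matrix-forest formula [Freidlin and Wentzell, 1998, Ch. 6], each absorption probability is a ratio of polynomials in the transition probabilities, with nonnegative coefficients and degree at most $n$. The probability of either guess therefore changes by a factor of at most $\lambda^{2n}<3/2$ between the two values of the bit. A correct guess is at most $3/2$ times as likely as an incorrect one, so the value is at most $0.6$. ∎

## References

- A. Asadi, K. Chatterjee and D. Lurie. The complexity of approximating the value in revealing POMDPs with long-run average objectives. arXiv:2609.01099, 2026.
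- M. G. Azar, V. Gómez and H. J. Kappen. Dynamic policy programming. *JMLR*, 2012.
- S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.
- D. Burago, M. de Rougemont and A. Slissenko. On the complexity of partially observed Markov decision processes. *Theoretical Computer Science*, 1996.
- D. P. de Farias and B. Van Roy. The linear programming approach to approximate dynamic programming. *Operations Research*, 2003.
- N. Fijalkow, A. Ghosh, R. Kniazev, G. A. Pérez and P. Vandenhove. Approximating the reachability value of posterior-deterministic POMDPs. arXiv:2602.07473, 2026.
- M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*, 2nd ed. Springer, 1998.
- N. Golowich, A. Moitra and D. Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735, 2022.
- J.-B. Grill, O. Darwiche Domingues, P. Ménard, R. Munos and M. Valko. Planning in entropy-regularized Markov decision processes and games. *NeurIPS*, 2019.
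- M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- G. Han and B. Marcus. Analyticity of entropy rate of hidden Markov chains. *IEEE Transactions on Information Theory*, 2006.
- M. E. Hellman and T. M. Cover. Learning with finite memory. *Annals of Mathematical Statistics*, 1970.
- D. Hsu, W. S. Lee and N. Rong. What makes some POMDP problems easy to approximate? *NeurIPS*, 2007.
- R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.
- E. Kim, Y. Karunanayake and H. Kurniawati. Reference-based POMDPs. *NeurIPS*, 2023.
- E. Kim and H. Kurniawati. Partially observable reference policy programming: solving POMDPs sans numerical optimisation. *IJCAI*, 2025.
- D. Kramkov and S. Pulido. Stability and analytic expansions of local solutions of systems of quadratic BSDEs with applications to a price impact model. *SIAM Journal on Financial Mathematics*, 2016.
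- W. S. Lovejoy. Computationally feasible bounds for partially observed Markov decision processes. *Operations Research*, 1991.
- O. Madani, S. Hanks and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 2003.
- M. Meunier, C. Reisinger and Y. Zhang. Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo. arXiv:2503.21224, 2025.
- [Moment-SoS] Weighted moment-SoS approach to POMDPs with polynomial data: duality and convergence. arXiv:2612.24089, 2026.
- T. J. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.
- P. J. Schweitzer and A. Seidmann. Generalized polynomial approximations in Markovian decision processes. *Journal of Mathematical Analysis and Applications*, 1985.
- R. Tevzadze. Solvability of backward stochastic differential equations with quadratic growth. *Stochastic Processes and their Applications*, 2008.
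- E. Todorov. Linearly-solvable Markov decision problems. *NeurIPS*, 2006.
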